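# A SHORT CONVERGENCE PROOF FOR THE REGULARIZED DUAL PATH IN ELASTO-PLASTIC CONTACT PROBLEMS WITH HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau-Yosida / Tichonov regularization introduced by Hintermüller and Rösel for one time step of elasto-plastic contact with hardening is revisited. Their convergence theorem is derived, under the same density hypothesis, from a single a priori estimate. The estimate results from completing a square, which is possible because the multiplier of the dual problem is always square integrable. Norm convergence of the dual variables, the multipliers, the displacement, the plastic strain and the stress is obtained without subsequences, weak limits or Γ-convergence. In addition, the density hypothesis is verified for the usual Sobolev spaces if the yield bound is lower semicontinuous or of class $H^1$.

2020 *Mathematics Subject Classification.* 49M29, 49J40, 74C05, 74M15.

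*Key words and phrases.* Elasto-plastic contact, Fenchel duality, Moreau-Yosida/Tichonov regularization, a priori estimate.

## 1. INTRODUCTION

This paper is concerned with one implicit time step of small-strain elasto-plasticity with kinematic or isotropic hardening and frictionless contact. For the mechanical background we refer to [5, 9]. Regularization paths which make semismooth Newton methods applicable in function space are studied in [6] for obstacle problems, in [10, 14] for elastic contact and in [2] for variational inequalities of the second kind. Hintermüller and Rösel [8] construct such a path for the Fenchel dual of the elasto-plastic contact problem. Their main theorem [8, Theorem 4.2] states that the path and its multipliers converge, provided that the feasible elements of the regularization space are dense in the feasible set.

The proof in [8, Appendix B] has seven steps. Three of them provide bounds, so that a weakly convergent subsequence can be extracted. The other four establish feasibility of the limit, stationarity, strong convergence and the normal cone condition. A more conceptual approach is due to Hintermüller, Rautenberg and Rösel [7], who prove Γ-convergence for so-called quasi-monotone perturbations; see also [11, Theorem 4.2 and Example 4.3] and, for the wider context, [13]. This is the shortest earlier route known to us. To follow it, one encloses the regularization between two monotone families and identifies the weak cluster points of the minimizers by the theory of Γ-limits. Norm convergence and the multipliers then call for further arguments.

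In the present paper we estimate the error directly. The multiplier $\bar\lambda$ of the dual problem consists of the contact gap and, up to sign, the plastic strain. It therefore lies in the $L^2$-space in which the constraints are penalized. Moreover, if $v_\gamma$ is the regularized solution and $\lambda_\gamma$ its multiplier, then $v_\gamma-\lambda_\gamma/\gamma$ is feasible. Testing the dual variational inequality with this point and completing a square yields the estimate (4.6), from which all assertions of [8, Theorem 4.2 and Corollary 4.3] are read off under the same density hypothesis. No result proved in [7] or [8] is used.

The ingredients have precedents. The form of (4.6) goes back to Falk [3]; a related bound for penalized linear constraints is given in [4]. Absorbing a square integrable multiplier into a quadratic penalty is a classical device, see, e.g., [1], where the multiplier is the contact pressure and its integrability comes from a regularity assumption. The comparison with feasible points of the regularization space occurs in step 6 of the proof in [8]. The integrability of $\bar\lambda$ is recorded in [8] as well, but it is not exploited in that proof. Our contribution is the observation that it makes the compactness argument unnecessary.

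## 2. PROBLEM FORMULATION

We adopt the setting of [8]. Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain, clamped along a part $\Gamma_d\subset\partial\Omega$ of positive surface measure. The potential contact zone $\Gamma_c\subset\partial\Omega$ is relatively open, of class $C^{1,1}$ and has a smooth boundary. Its closure lies in the relative interior of $\partial\Omega\setminus\Gamma_d$, whose boundary is smooth as well. Set

$$
X:=\{u\in H^1(\Omega)^N: u=0\text{ on }\Gamma_d\},\qquad
Q_0:=\{p\in L^2(\Omega)^{N\times N}_{\rm sym}:\operatorname{tr}p=0\},
$$

as well as $Y:=X\times Q_0$ and $Z:=H^{1/2}(\Gamma_c)$. We write $\varepsilon(u)$ for the symmetric gradient and $\tau_n:X\to Z$ for the normal trace.

The elasticity tensor $\mathbb C$ and the hardening tensor $\tilde{\mathbb H}$ are bounded, symmetric and uniformly positive definite. They define the symmetric operator $D\in\mathcal L(Y,Y^*)$ by

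$$
\langle D[u,p],[u',p']\rangle:=\int_\Omega \mathbb C(\varepsilon(u)-p):(\varepsilon(u')-p')+\tilde{\mathbb H}p:p'\,dx .
$$

The remaining data are a load $l\in Y^*$, a gap function $\psi\in Z$ and a yield bound $\beta\in L^2(\Omega)$ with $\beta\ge\sigma_y$ a.e. for a constant $\sigma_y>0$. With $F(y):=\frac12\langle Dy,y\rangle+l(y)$, the problem reads

$$
\min\ F(y)+\int_\Omega\beta|p|_F\,dx\quad\text{over } y=[u,p]\in Y\text{ with }\tau_nu\le\psi\text{ a.e. on }\Gamma_c. \tag{P}
$$

**Classical properties.** Only two facts about the model are needed, and both are part of the setting of [8].

- The operator $D$ is $Y$-elliptic. This follows from Korn's inequality and $|\varepsilon(u)|_F^2+|p|_F^2\le 3(|\varepsilon(u)-p|_F^2+|p|_F^2)$.
- The normal trace $\tau_n:X\to Z$ is bounded and surjective. This is the trace theorem, cf. [9, Chapter 5].

## 3. THE DUAL PROBLEM

Let $d:=N(N+1)/2-1$, and let $R:Q_0\to L^2(\Omega)^d$ assign to $p$ its coordinates in an orthonormal basis of the trace-free symmetric matrices. Thus $R$ is bijective and $|Rp|=|p|_F$ pointwise; in the notation of [8], $R=M^{1/2}P^{-1}$. We work with the Gelfand triple

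$$
V^*=Z\times L^2(\Omega)^d\ \hookrightarrow\ W:=L^2(\Gamma_c)\times L^2(\Omega)^d\ \hookrightarrow\ V:=Z^*\times L^2(\Omega)^d
$$

and suppress the injections, so that

$$
\langle\xi,v\rangle=(\xi,v)_W\qquad\text{for }\xi\in V^*,\ v\in W. \tag{3.1}
$$

Define

$$
\Lambda[u,p]:=[\tau_nu,Rp],\qquad A:=\Lambda D^{-1}\Lambda^*\in\mathcal L(V,V^*),\qquad \hat w:=\Lambda D^{-1}l+[\psi,0]\in V^*.
$$

Since $\Lambda:Y\to V^*$ is surjective, $\Lambda^*$ is bounded below by the open mapping theorem. As $D^{-1}$ is symmetric and elliptic, $\|v\|_A:=\langle Av,v\rangle^{1/2}$ is an equivalent Hilbert norm on $V$.

Let $Z^*_-:=\{z\in Z^*:\langle z,\zeta\rangle\le0\text{ for all }0\le\zeta\in Z\}$. The dual problem of [8] is

$$
\min\ J(v)\quad\text{over } v\in K:=\{[z,q]\in V: z\in Z^*_-,\ |q|\le\beta\text{ a.e.}\}, \tag{D}
$$

where, for $v=[z,q]$,

$$
J(v):=\tfrac12\langle\Lambda^*v-l,D^{-1}(\Lambda^*v-l)\rangle-\langle z,\psi\rangle=\tfrac12\|v\|_A^2-\langle\hat w,v\rangle+J(0).
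$$

**Optimality conditions.** The set $K$ is nonempty, closed and convex. Hence (D) has a unique solution $\bar v=[\bar z,\bar q]$, namely the $\|\cdot\|_A$-projection of $A^{-1}\hat w$ onto $K$. Its multiplier is

$$
\bar\lambda:=\hat w-A\bar v\in V^*\subset W, \tag{3.2}
$$

and the projection theorem gives

$$
\langle\bar\lambda,\bar v-k\rangle\ge0\qquad\text{for all }k\in K. \tag{3.3}
$$

These are the conditions (OC1)–(OC3) of [8]. Expanding the quadratic functional $J$ at $\bar v$, we find

$$
J(v)-J(\bar v)=\tfrac12\|v-\bar v\|_A^2+\langle\bar\lambda,\bar v-v\rangle\qquad\text{for all }v\in V. \tag{3.4}
$$

The following standard saddle point argument is needed only to return to the primal variables.

**Proposition 3.1** (Primal solution). *The unique solution of* (P) *is $\bar y=[\bar u,\bar p]:=D^{-1}(\Lambda^*\bar v-l)$, and $\bar\lambda=[\psi-\tau_n\bar u,-R\bar p]$.*

*Proof.* The formula $\bar\lambda=[\psi,0]-\Lambda\bar y$ is (3.2). Set

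$$
L(y,k):=F(y)+\langle[\psi,0]-\Lambda y,k\rangle,\qquad E(y):=\sup_{k\in K}L(y,k).
$$

If $\tau_nu\le\psi$, the supremum is attained at $k=[0,-\beta Rp/|Rp|]$, with $0/0:=0$, and it equals the objective of (P). Otherwise the choice $k=[t\min(\psi-\tau_nu,0),0]$ with $t\to\infty$ shows that $E(y)=+\infty$. So (P) amounts to minimizing $E$. By (3.3) we have $E(\bar y)=L(\bar y,\bar v)$, and $\bar y$ is by definition the unique minimizer of $L(\cdot,\bar v)$. Hence $E(\bar y)<L(y,\bar v)\le E(y)$ for all $y\ne\bar y$. $\square$

## 4. REGULARIZATION AND CONVERGENCE

Let $H=H_1\times H_2$ be a Hilbert space which is continuously embedded in $W$. Let $b$ be a continuous and coercive bilinear form on $H$. Only its symmetric part enters the problem below, so we take $b$ to be symmetric and use the equivalent norm $\|v\|_H:=b(v,v)^{1/2}$. The operator $B:H\to H^*$ representing $b$ is then an isometry. Elements of $W$ act on $H$ through $(\cdot,\cdot)_W$.

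The following hypothesis is [8, Assumption 4.1], written for the product set.

**Assumption 4.1** (Density). *The set $K_H:=\{[z,q]\in H: z\le0\text{ a.e.},\ |q|\le\beta\text{ a.e.}\}$ is dense in $K$ with respect to the norm of $V$.*

**Regularized problem.** Fix shifts $0\le\hat\mu\in L^2(\Gamma_c)$ and $0\le\hat\nu\in L^\infty(\Omega)$, and functions $\beta_\gamma$ with

$$
\sigma_y\le\beta_\gamma\le\beta\ \text{ a.e.},\qquad\|\beta-\beta_\gamma\|_{L^2(\Omega)}\le 1/\gamma .
$$

Since we study $\gamma\to\infty$, we assume throughout that $\gamma>\gamma_0:=\|\hat\nu\|_{L^\infty(\Omega)}/\sigma_y$. The regularized problem is

$$
\min\ J_\gamma(v):=J(v)+M_\gamma(v)+\frac1{2\gamma}\|v\|_H^2\quad\text{over }v\in H, \tag{D$_\gamma$}
$$

with the penalty

$$
M_\gamma(z,q):=\frac1{2\gamma}\big\|[\hat\mu+\gamma z]^+\big\|^2_{L^2(\Gamma_c)}+\frac1{2\gamma}\big\|[\hat\nu+\gamma(|q|-\beta_\gamma)]^+\big\|^2_{L^2(\Omega)} .
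$$

As $J_\gamma$ is continuous and strongly convex on $H$, there is a unique minimizer $v_\gamma=[z_\gamma,q_\gamma]$.

On $K_H$ the two positive parts are at most $\hat\mu$ and $\hat\nu+\gamma(\beta-\beta_\gamma)$, respectively. Therefore

$$
M_\gamma(k)\le\frac{c_0}{2\gamma}\quad\text{for all }k\in K_H,\qquad c_0:=\|\hat\mu\|_{L^2(\Gamma_c)}^2+\big(\|\hat\nu\|_{L^2(\Omega)}+1\big)^2. \tag{4.1}
$$

**Optimality condition.** For $v=[z,q]\in W$ put

$$
m_\gamma(v):=\Big[\,[\hat\mu+\gamma z]^+,\ [\hat\nu+\gamma(|q|-\beta_\gamma)]^+\frac q{|q|}\,\Big]\in W .
$$

The point $v-m_\gamma(v)/\gamma$ arises from $v$ by projecting $z(x)$ onto $(-\infty,-\hat\mu(x)/\gamma]$ and $q(x)$ onto the ball about $0$ of radius $\beta_\gamma(x)-\hat\nu(x)/\gamma\in(0,\beta(x)]$. In other words, it is the $W$-projection of $v$ onto

$$
K_\gamma:=\{[z,q]\in W: z\le-\hat\mu/\gamma,\ |q|\le\beta_\gamma-\hat\nu/\gamma\ \text{ a.e.}\}\subset K .
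$$

We record that

$$
v-\tfrac1\gamma m_\gamma(v)\in K\qquad\text{and}\qquad M_\gamma(v)=\tfrac1{2\gamma}\|m_\gamma(v)\|_W^2=\tfrac\gamma2\operatorname{dist}_W(v,K_\gamma)^2 . \tag{4.2}
$$

For a nonempty closed convex subset $C$ of a Hilbert space, $\frac12\operatorname{dist}(\cdot,C)^2$ is differentiable with gradient $\mathrm{id}-P_C$, where $P_C$ is the projection onto $C$ [12]. Hence $m_\gamma$ is the gradient of $M_\gamma$, and

$$
Av_\gamma-\hat w+\tfrac1\gamma Bv_\gamma+\lambda_\gamma=0\quad\text{in }H^*,\qquad\lambda_\gamma:=m_\gamma(v_\gamma). \tag{4.3}
$$

This is the system (OC1$_\gamma$), (OC2$_\gamma$) of [8]. Together with (3.2) it gives

$$
\lambda_\gamma-\bar\lambda=A(\bar v-v_\gamma)-\tfrac1\gamma Bv_\gamma\quad\text{in }H^*. \tag{4.4}
$$

We now prove the theorem of Hintermüller and Rösel. In [8], assertions (i) and (ii) are stated for the weak topologies.

**Theorem 4.2** (Convergence of the dual path). *Let Assumption 4.1 hold. Then, as $\gamma\to\infty$, the following limits hold in norm:*

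- (i) $v_\gamma\to\bar v$ *in* $Z^*\times L^2(\Omega)^d$,
- (ii) $\lambda_\gamma\to\bar\lambda$ *in* $H_1^*\times H_2^*$,
- (iii) $\Lambda^*v_\gamma\to\Lambda^*\bar v$ *in* $Y^*$.

*Proof.* Let $v\in H$. By (4.2) we may take $k=v-m_\gamma(v)/\gamma$ in (3.3). Using $\bar\lambda\in W$, (3.1) and $\|m_\gamma(v)-\bar\lambda\|_W^2\ge0$, we obtain

$$
\langle\bar\lambda,v-\bar v\rangle\le\frac1\gamma(\bar\lambda,m_\gamma(v))_W\le M_\gamma(v)+\frac1{2\gamma}\|\bar\lambda\|_W^2 .
$$

Inserting this into (3.4) and adding the Tichonov term on both sides yields

$$
\frac12\|v-\bar v\|_A^2+\frac1{2\gamma}\|v\|_H^2\le J_\gamma(v)-J(\bar v)+\frac1{2\gamma}\|\bar\lambda\|_W^2 . \tag{4.5}
$$

Now let $v=v_\gamma$. For every $k\in K_H$ we have $J_\gamma(v_\gamma)\le J_\gamma(k)$, and so, by (4.1),

$$
\|v_\gamma-\bar v\|_A^2+\frac1\gamma\|v_\gamma\|_H^2\le2\big(J(k)-J(\bar v)\big)+\frac{\|k\|_H^2+c_0+\|\bar\lambda\|_W^2}{\gamma}. \tag{4.6}
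$$

For fixed $k$ the last term tends to zero as $\gamma\to\infty$. By Assumption 4.1 and the continuity of $J$ on $V$, the difference $J(k)-J(\bar v)$ can be made arbitrarily small. Thus the left-hand side of (4.6) tends to zero, which proves (i) and (iii). It also shows that $\|Bv_\gamma\|_{H^*}/\gamma=\|v_\gamma\|_H/\gamma\to0$, so (ii) follows from (4.4). $\square$

The assertions of [8, Corollary 4.3] are an immediate consequence.

**Corollary 4.3** (Convergence of the primal variables). *Let Assumption 4.1 hold and set $y_\gamma=[u_\gamma,p_\gamma]:=D^{-1}(\Lambda^*v_\gamma-l)$. Then, in norm,*

- (i) $y_\gamma\to\bar y$ *in* $Y$,
- (ii) $\mathbb C(\varepsilon(u_\gamma)-p_\gamma)\to\mathbb C(\varepsilon(\bar u)-\bar p)$ *in* $L^2(\Omega)^{N\times N}$,
- (iii) $q_\gamma\to\bar q$ *in* $L^2(\Omega)^d$.

*Proof.* By Proposition 3.1, $y_\gamma-\bar y=D^{-1}\Lambda^*(v_\gamma-\bar v)$. Hence each of the three errors is the image of $v_\gamma-\bar v$ under a fixed bounded linear operator. $\square$

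**Remark 4.4** (Rate). The derivation of (4.6) does not use Assumption 4.1. If $\bar v\in K_H$, the choice $k=\bar v$ together with (4.4) gives

$$
\|v_\gamma-\bar v\|_V+\|\lambda_\gamma-\bar\lambda\|_{H^*}+\|y_\gamma-\bar y\|_Y=O(\gamma^{-1/2}).
$$

**Remark 4.5** (Inexact path-following). Inequality (4.5) holds for every $v\in H$, so it also covers approximate solutions $\tilde v_\gamma\in H$. Let $r_\gamma:=\|J_\gamma'(\tilde v_\gamma)\|_{H^*}$. Strong convexity gives

$$
J_\gamma(\tilde v_\gamma)-J_\gamma(v_\gamma)\le r_\gamma\|\tilde v_\gamma-v_\gamma\|_H-\frac1{2\gamma}\|\tilde v_\gamma-v_\gamma\|_H^2\le\frac\gamma2r_\gamma^2 .
$$

Thus $\tilde v_\gamma$ satisfies (4.6) with $\gamma r_\gamma^2$ added on the right. Under Assumption 4.1, residuals $r_\gamma=o(\gamma^{-1/2})$ therefore suffice for $\tilde v_\gamma\to\bar v$ in $V$.

## 5. AUXILIARY RESULTS ON THE DENSITY HYPOTHESIS

The proof of Theorem 4.2 does not depend on this section. Its purpose is to check Assumption 4.1 for the spaces proposed in [8, section 7]. These are $H_2=H_0^1(\Omega)^d$ together with $H_1=H^{1/2}(\Gamma_c)$ or, for smooth $\Gamma_c$, $H_1=H^1_0(\Gamma_c)$. Results of this kind are known, see [8, section 5] and [7]; we include short proofs. Since $K_H$ and $K$ are products, the two components can be treated separately.

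**Lemma 5.1** (Contact constraint). *Suppose that $H_1$ contains all Lipschitz functions with compact support in $\Gamma_c$. Then $C:=\{z\in H_1:z\le0\text{ a.e.}\}$ is dense in $Z_-^*$.*

*Proof.* Assume that some $z^*\in Z_-^*$ lies outside the closure of the convex cone $C$. As $Z$ is reflexive, the separation theorem provides $\zeta\in Z$ with

$$
(z,\zeta)_{L^2(\Gamma_c)}\le0<\langle z^*,\zeta\rangle\qquad\text{for all }z\in C .
$$

In particular, $\int_{\Gamma_c}\varphi\zeta\,ds\ge0$ for all compactly supported Lipschitz functions $\varphi\ge0$, so $\zeta\ge0$ a.e. But then $\langle z^*,\zeta\rangle\le0$, a contradiction. $\square$

**Lemma 5.2** (Yield constraint). *Suppose that $H_0^1(\Omega)^d\subset H_2$, and that $\beta$ belongs to $H^1(\Omega)$ or has a lower semicontinuous representative. Then $\{q\in H_2:|q|\le\beta\text{ a.e.}\}$ is $L^2$-dense in $\{q\in L^2(\Omega)^d:|q|\le\beta\text{ a.e.}\}$.*

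*Proof.* There are $\theta_j\in H^1(\Omega)$ with $0\le\theta_j\le\beta$ and $\theta_j\to\beta$ a.e. In the first case take $\theta_j=\beta$. In the second case fix a nonnegative lower semicontinuous representative and take the Lipschitz functions

$$
\theta_j(x):=\inf_{x'\in\Omega}\big(\beta(x')+j|x-x'|\big),
$$

which increase to $\beta$ pointwise.

Given $q$ with $|q|\le\beta$, choose $\varphi_j\in C_c^\infty(\Omega)^d$ with $\varphi_j\to q/\beta$ a.e. The functions

$$
q_j:=\theta_j\,\frac{\varphi_j}{\max(1,|\varphi_j|)}\in H_0^1(\Omega)^d
$$

satisfy $|q_j|\le\beta$ and $q_j\to q$ a.e. Dominated convergence completes the proof. $\square$

For kinematic hardening one has $\beta\equiv\sigma_y$, so Assumption 4.1 holds for the spaces above without further conditions. For isotropic hardening, $\beta$ depends on the preceding time step, and some condition on $\beta$ is needed. Counterexamples to density for irregular bounds are given in [7]. The following one is elementary.

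**Remark 5.3** (Measurable yield bounds). Let $U\subset\mathbb R$ be open, dense and of such small measure that $S:=\{x\in\Omega:x_1\notin U\}$ has positive measure. Set $\beta:=2\sigma_y$ on $S$ and $\beta:=\sigma_y$ elsewhere, and let $q\in H^1(\Omega)^d$ satisfy $|q|\le\beta$ a.e.

A suitable representative of $q$ is continuous in $\Omega$ along almost every line parallel to the $x_1$-axis. On almost every such line, $|q|\le\sigma_y$ holds on a dense subset, and hence everywhere in $\Omega$. Thus $|q|\le\sigma_y$ a.e., and the feasible field $\beta e_1$ is not an $L^2$-limit of such functions.

Consequently, Lemma 5.4 of the preprint version of [8], which is stated for merely measurable $\beta$, requires an additional hypothesis. This does not affect [8, Theorem 4.2] or Theorem 4.2 above, since both assume density.
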